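\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mC}{\mathsf{C}}
\newcommand{\mH}{\mathsf{H}}
\newcommand{\mI}{\mathsf{I}}
\newcommand{\mK}{\mathsf{K}}
\newcommand{\mP}{\mathsf{P}}
\newcommand{\mQ}{\mathsf{Q}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\KL}{KL}

\begin{document}

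\title{Gaussian Noise Is Nearly the Best Noise for Every Data Distribution under Mutual-Information Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local mutual-information privacy (LMIP) measures the leakage of a mechanism by the mutual information between its input and output. Gaussian noise is the best additive noise for this measure when the data are Gaussian or are limited only in average power. For other data it need not be, and we determine, up to absolute constants, how much it can lose. If some additive noise leaks $\mu$ nats about an \emph{arbitrary} random vector in $\R^d$, then Gaussian noise with the same covariance leaks $O(\mu\ell/\ln(1+\ell))$ nats, where $\ell=\ln(e+d/\mu)$. This order is attained for every $\mu\le d$. For the worst-case leakage over a convex set, the factor becomes $\sqrt{\ell}$, and it becomes a constant if the noise power is multiplied by $\ell$. Both orders are tight. We deduce that, on a convex set, every additive $\mu$-LMIP mechanism can be converted into one with $O(\mu)$-concentrated local differential privacy, at a logarithmic cost in noise power.
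\end{abstract}

\section{Introduction}

In federated learning and analytics, a client often protects a data vector $X\in\R^d$ by releasing $X+N$, where the noise $N$ is independent of $X$. The covariance of $N$ determines the mean-square error of the server's average, and the mutual information $I(X;X+N)$ measures what the server learns about the client~\cite{Cuf16,Ngo24,Xia23}. The noise is usually Gaussian. How much privacy could be gained, at the same covariance, by tailoring its distribution to the data?

Ngo, \"Ostman, and Graell i Amat~\cite{Ngo24} studied this leakage measure under the name local mutual-information privacy (LMIP). It is context-dependent (CD) if the data distribution is fixed, and context-independent (CI) if one takes the worst distribution in a class. They showed that nothing can be gained over white Gaussian noise when the class consists of all distributions of bounded average power~\cite[Thm.~3]{Ngo24}. The reason is that the worst data are then Gaussian, and Gaussian noise minimizes the mutual information for Gaussian inputs~\cite{Dig01}. The argument does not cover data that are sparse, quantized, of low rank, or clipped in a non-Euclidean norm. Already for a binary input, the minimizing noise is discrete~\cite{Sha92}. For a general $X$, and Gaussian noise $N_{\rm G}$ with the covariance of $N$, the chain rule gives
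\begin{equation}\label{eq:half}
I(X;X+N_{\rm G})\le I(X;X+N)+I(X;X+N_{\rm G}\mid X+N)\le I(X;X+N)+\tfrac d2\ln 2 .
\end{equation}
This is a counterpart of the half-bit bound for Gaussian inputs~\cite{Zam04}. It says little about privacy, where the total leakage should be far below $d$.

Related optimality results are known for differential privacy. Correlated Gaussian noise is nearly optimal for linear queries and unbiased mean estimation when the privacy parameter is at most a constant~\cite{Nik13,Nik24}, and high-dimensional optimality under Euclidean sensitivity is studied in~\cite{Wei26}. There, the competing mechanism must protect every pair of neighboring inputs. A bound on the mutual information for one data distribution is a much weaker hypothesis. Indeed, even CI-LMIP implies only a poor local differential privacy (LDP) guarantee~\cite[Thm.~1]{Ngo24}, and for this reason~\cite{Ngo24} advises against designing mechanisms for LMIP.

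In this paper, we replace~\eqref{eq:half} by a multiplicative bound that holds for every data distribution and every noise. We show that the largest possible ratio $I(X;X+N_{\rm G})/I(X;X+N)$, at a leakage $\mu\ll d$, is of order
\[
\frac{\ln(d/\mu)}{\ln\ln(d/\mu)} .
\]
We then find the corresponding sharp factors for CI-LMIP on convex sets. Finally, we show that, for additive noise on a convex set, LMIP and concentrated LDP require the same noise power, up to a logarithmic factor and a constant change of the privacy parameter. For this class of mechanisms, LMIP is therefore a sound guide to design.

\subsubsection*{Notation}
Information is measured in nats. We write $|x|$ for the Euclidean norm, $\|X\|=(\E|X|^2)^{1/2}$, and $\mmse(X\mid U)=\|X-\E[X\mid U]\|^2$. The sequence $(U_1,\dots,U_n)$ is denoted by $U^n$. The identity matrix is $\mI$, the semidefinite order is $\preceq$, and the positive part of a symmetric matrix $\mA$ is $\mA_+$. The letter $G$ denotes a standard Gaussian vector independent of everything else. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Throughout, $\mK$ is a positive definite $d\times d$ matrix, $\mu>0$, and
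\[
\ell=\ln(e+d/\mu).
\]

\section{Local Privacy Notions}

We consider output perturbation mechanisms $M(X)=X+N$, where $N$ is independent of $X$ and has a finite covariance matrix. We say that $N$ satisfies a privacy notion if $M$ does. The mean of $N$ is irrelevant, and we take it to be zero.

\begin{definition}[LMIP~\cite{Ngo24}]
A mechanism $M$ satisfies $\mu$-CD-LMIP for a data distribution $P_X$ if $I(X;M(X))\le\mu$. It satisfies $\mu$-CI-LMIP on a closed set $\cX\subset\R^d$ if this holds for all distributions supported on $\cX$.
\end{definition}

\begin{definition}[LDP~\cite{Kas11} and concentrated LDP~\cite{Bun16}]
A mechanism $M$ satisfies $(\epsilon,\delta)$-LDP on $\cX$ if $P_{M(x)}(\mathcal E)\le e^\epsilon P_{M(x')}(\mathcal E)+\delta$ for all $x,x'\in\cX$ and all events $\mathcal E$. It satisfies $\rho$-concentrated LDP on $\cX$ if the R\'enyi divergences obey $D_\alpha(P_{M(x)}\|P_{M(x')})\le\alpha\rho$ for all $x,x'\in\cX$ and all $\alpha>1$.
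\end{definition}

The latter notion is zero-concentrated differential privacy in the local setting. It implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-LDP for all $\delta\in(0,1)$~\cite{Bun16}. By convexity of the Kullback--Leibler (KL) divergence, it also implies $\rho$-CI-LMIP.

\section{The Near-Optimality of the Gaussian Mechanism}

\subsection{CD-LMIP}
Our main result compares an arbitrary noise with Gaussian noise of the same covariance, or of a covariance that is $s$ times smaller. Nothing is assumed about the data.

\begin{theorem}[Gaussian vs.\ arbitrary noise for CD-LMIP]\label{th:CD}
Let $s\ge1$ and
\[
\Lambda=\frac{\ell}{\ln(1+\ell/s)} .
\]
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $X$ and $N$ be independent random vectors in $\R^d$ with $\Cov(N)\preceq\mK$ and $I(X;X+N)\le\mu$. Then
\begin{equation}\label{eq:main}
I\big(X;X+\cN(0,\mK/s)\big)\le C\Lambda\mu .
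\end{equation}
\item For all $d,\mu,s$ with $1\le s\le d/\mu$, there are independent $X$ and $N$ with $\Cov(N)=\mK$ and $I(X;X+N)\le\mu$ for which the left-hand side of~\eqref{eq:main} is at least $c\Lambda\mu$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{proof:CD}.
\end{IEEEproof}

We make the following remarks.
\begin{itemize}
\item At equal covariance, the factor is $\ell/\ln(1+\ell)$. For $\mu\ge1$, this is $O(\ln d/\ln\ln d)$. Since the Gaussian noise in~\eqref{eq:main} depends only on $\mK$, the bound also holds for the worst case over any class of data distributions.
\item For $s\ge\ell$, $\Lambda$ is of order $s$. This is the factor that appears already when both $X$ and $N$ are Gaussian.
\item The theorem describes the data that additive noise can hide. Take $\mK=\mI$ and $Z=X+G/\sqrt\ell$. Then $I(X;Z)\le C\ell\mu$, and hence $\mmse(X\mid Z)\le C\mu$ by~\eqref{eq:immse} below. Thus $X$ is the sum of a part that carries $O(\ell\mu)$ nats about $X$ and a part of total energy $O(\mu)$.
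\end{itemize}

The idea of the proof is as follows. If $N$ hides $X$ at a cost of $\mu$ nats, it hides a sum of $n$ independent copies at a cost of $n\mu$ nats. For suitable $n$, this sum stands above the noise on an eigenspace of $\Cov(X)$, so it must be compressible there. On the other hand, the part of $X$ that a precise Gaussian observation leaves unresolved is dominated by a Gaussian in the convex order. We show that sums of such parts are incompressible (Lemma~\ref{lem:sum}). A telescoping argument adds up the contributions of all eigenspaces (Lemma~\ref{lem:main}), and a second one adds up all noise levels.

Several ingredients come from earlier work. Lemma~\ref{lem:dom} is a version, with a mean-square error term, of the Gaussian comparison of Eldan and Lehec~\cite{Eld14}; see~\cite{Pao26,Biz26} for recent sharp forms. Lemma~\ref{lem:step} is a regularized version of the log-concave martingale coupling of Hua, Song, and Tudose~\cite[Prop.~3.3]{Hua26}. The use of entropy increments of sums goes back to~\cite{Kai83}, and conditioning on repeated observations until a potential stabilizes is the pinning idea of~\cite{Mon08,Rag12}. Lemmas~\ref{lem:sum} and~\ref{lem:main} are, to our knowledge, new.

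\subsection{CI-LMIP}
Clipping confines the data to a convex set. Such a set also contains averages of data points, which strengthens the comparison.

\begin{theorem}[Gaussian vs.\ arbitrary noise for CI-LMIP]\label{th:CI}
Let $1\le v\le\ell$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\cX\subset\R^d$ be closed and convex. If a noise $N$ with $\Cov(N)\preceq\mK$ satisfies $\mu$-CI-LMIP on $\cX$, then $\cN(0,v\mK)$ satisfies $(C\mu\sqrt{\ell/v})$-CI-LMIP on $\cX$.
\item Let $8\ell\le\mu\le d/8$ and $\cX=\{x:\sum_i|x_i|\le\mu\}$. Laplace noise with independent coordinates and covariance $2\mI$ satisfies $\mu$-CI-LMIP on $\cX$. Every Gaussian noise of power at most $2vd$, whatever its covariance matrix, leaks at least $c\mu\sqrt{\ell/v}$ for some distribution on $\cX$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{proof:CI}.
\end{IEEEproof}

At equal power, Gaussian noise thus loses at most a factor of order $\sqrt\ell$ in leakage. To match the leakage up to a constant, it needs at most $\ell$ times the power. By part~(b), neither order can be improved.

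\section{Relation Between LMIP and LDP for Output Perturbation}

An additive LMIP mechanism can itself have a poor LDP curve, for example if the noise is bounded. The next theorem shows that it can always be replaced by one whose curve has Gaussian decay.

\begin{theorem}[From CI-LMIP to LDP]\label{th:LDP}
Let $\cX\subset\R^d$ be closed and convex, and let a noise $N$ with $\Cov(N)\preceq\mK$ satisfy $\mu$-CI-LMIP on $\cX$. For each $v\in[1,\ell]$, there is a noise $N'$ with $\Cov(N')\preceq(v+1)\mK$ that satisfies $(C\mu\sqrt{\ell/v})$-concentrated LDP on $\cX$. In particular, for $v=\ell$, it satisfies $(\epsilon,\delta)$-LDP for every $\delta\in(0,1)$ with
\[
\epsilon=C\big(\mu+\sqrt{\mu\ln(1/\delta)}\big).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{proof:LDP}.
\end{IEEEproof}

Let $P^{\rm MI}(\mu)$ and $P^{\rm DP}(\mu)$ be the infima of $\E|N|^2$ under $\mu$-CI-LMIP and $\mu$-concentrated LDP on $\cX$, respectively. For every closed convex $\cX$, we obtain
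\begin{equation}\label{eq:power}
P^{\rm MI}(C\mu)\le P^{\rm DP}(C\mu)\le 2\ell\,P^{\rm MI}(\mu).
\end{equation}
Convexity cannot be dropped: on a two-point set, $N=0$ satisfies $(\ln2)$-CI-LMIP. We do not know whether the factor $\ell$ in~\eqref{eq:power} is necessary.

For $\mK=\mI$ and $\mu\ge1$, the proof shows that $\cX$ is covered by $e^{C\mu}$ balls of radius $C\sqrt{\mu\ell}$. For the $K$-norm noise of~\cite{Har10}, this is an entropy estimate for convex bodies of the kind recently obtained in~\cite{Pao26,Biz26}. Those works concern log-concave measures, whereas our noise is arbitrary.

\section{Conclusions}
We determined the largest advantage that any additive noise can have over Gaussian noise under LMIP, both for a fixed data distribution and on a convex set. It is less than logarithmic in $d/\mu$. We also showed that, for additive noise on convex sets, LMIP and concentrated LDP lead to nearly the same noise power. Our absolute constants are large, and we have not tried to optimize them.

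\appendix
We call a distribution on $\R^p$ \emph{strongly log-concave} if its density is proportional to $e^{-|\theta|^2/2-f(\theta)}$ with $f$ convex. This property is preserved by reweighting with a positive log-concave function, and by orthogonal projection onto a subspace~\cite{Pre73}. It implies $\Var g(\theta)\le\E|\nabla g(\theta)|^2$ for smooth $g$, and hence $\Cov(\theta)\preceq\mI$~\cite{Bra76}.

We use three further facts. First, the Donsker--Varadhan inequality~\cite{Pol25}, with the test function $\ip{f(V)}{W}-|W|^2/2$, gives
\begin{equation}\label{eq:DV}
I(V;W)\ge\E\ip{f(V)}{W}-\tfrac12\|W\|^2
\quad\text{if }\E e^{\ip{y}{f(V)}}\le e^{|y|^2/2}\text{ for all }y.
\end{equation}
Second, if $X$ is square-integrable, $B$ is an independent Brownian motion, and $Z_t=tX+B_t$, then $Z_t$ is a sufficient statistic of the path up to time $t$, and~\cite{Guo05}
\begin{equation}\label{eq:immse}
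I(X;Z_s)=\frac12\int_0^s\mmse(X\mid Z_t)\,\dif t .
\end{equation}
Third, $\tr(\mA-\kappa\mI)_+=\max_{\mQ}\tr[\mQ(\mA-\kappa\mI)]$, where $\mQ$ ranges over orthogonal projections. This function of $\mA$ is therefore convex and monotone, and adding a positive semidefinite matrix raises it by at most the trace of that matrix.

Set $c_0=1/2048$. We call a random vector $D$ \emph{$\tau$-dominated} if $\E\varphi(D)\le\E\varphi(\sqrt\tau G)$ for all convex Lipschitz functions $\varphi$. Such a vector has zero mean, and its orthogonal projections are $\tau$-dominated in their subspaces.

\begin{lemma}\label{lem:dom}
Let $\theta\in\R^p$ be centered and strongly log-concave, with $\Cov(\theta)\succeq\mI/2$, and let $0<\tau\le1/2$. There is a random vector $\Xi$, jointly distributed with $\theta$, such that $\|\Xi\|^2\le pe^{-c_0/\tau}$ and $\E\varphi(\sqrt\tau G)\le\E\varphi(\theta+\Xi)$ for all convex Lipschitz $\varphi$.
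\end{lemma}
\begin{IEEEproof}
Let $\nu_t$ be the conditional law of $\theta$ given $(u\theta+B_u)_{u\le t}$. It is strongly log-concave. Its mean $a_t$ and covariance $\mA_t$ satisfy the stochastic localization equations~\cite{Eld13,Kla25}
\[
\dif a_t=\mA_t\,\dif\tilde B_t,\qquad
\dif\mA_t=\sum_{k=1}^p\mH_t(e_k)\,\dif\tilde B_{t,k}-\mA_t^2\,\dif t .
\]
Here $\tilde B$ is a Brownian motion, $(e_k)$ is the standard basis, and $\mH_t(u)=\E_{\nu_t}[\ip u\xi\,\xi\xi^{\mathsf T}]$ with $\xi=\theta-a_t$. For a unit vector $u$, write $\mH=\mH_t(u)$. The Cauchy--Schwarz inequality and the variance bound above give
\[
\tr\mH^2=\E_{\nu_t}[\ip u\xi\,\xi^{\mathsf T}\mH\xi]\le\big(\Var_{\nu_t}(\xi^{\mathsf T}\mH\xi)\big)^{1/2}\le2(\tr\mH^2)^{1/2}.
\]
By symmetry of the third moments, $u^{\mathsf T}\sum_k\mH_t(e_k)^2u=\tr\mH^2$. Hence $\sum_k\mH_t(e_k)^2\preceq4\mI$.

Let $t_1=16\tau$, $\beta=1/(16t_1)$, and $f(\mA)=\tr e^{-\beta\mA}$. In an eigenbasis of $\mA$, with eigenvalues $\lambda_i$, the second derivative of $f$ in a symmetric direction $\mH$ is
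\[
\beta\sum_{i,j}\mH_{ij}^2\frac{e^{-\beta\lambda_i}-e^{-\beta\lambda_j}}{\lambda_j-\lambda_i}
\le\beta^2\sum_{i,j}\mH_{ij}^2\frac{e^{-\beta\lambda_i}+e^{-\beta\lambda_j}}2=\beta^2\tr(e^{-\beta\mA}\mH^2),
\]
where the quotient is defined by continuity if $\lambda_i=\lambda_j$. By It\^o's formula, the drift of $f(\mA_t)$ is at most $(\beta+2\beta^2)f(\mA_t)$. Also, $f(\mA_0)\le pe^{-\beta/2}$. For $t\le t_1$, the expected number of eigenvalues of $\mA_t$ below $1/4$ is thus at most
\[
e^{\beta/4}\,\E f(\mA_t)\le p\,e^{-\beta/4+(\beta+2\beta^2)t_1}\le2pe^{-c_0/\tau}.
\]
With an independent Brownian motion $B'$, let $\Xi_t=\int_0^t(\mI/16-\mA_u^2)_+^{1/2}\dif B'_u$ and $\Xi=\Xi_{t_1}$. Then $\|\Xi\|^2\le(t_1/16)\,2pe^{-c_0/\tau}\le pe^{-c_0/\tau}$.

The martingale $a_t+\Xi_t$ starts at $0$, and its quadratic covariation grows at a rate $\succeq\mI/16$. The function $\varphi_t(z)=\E\varphi(z+\sqrt{(t_1-t)/16}\,G)$ is convex and solves $\partial_t\varphi_t+\frac1{32}\tr\nabla^2\varphi_t=0$. So $\varphi_t(a_t+\Xi_t)$ is a submartingale, and $\E\varphi(\sqrt\tau G)\le\E\varphi(a_{t_1}+\Xi)$. Finally, $a_{t_1}+\Xi$ is the conditional mean of $\theta+\Xi$ given the observation up to $t_1$ and $B'$. Jensen's inequality completes the proof.
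\end{IEEEproof}

\begin{lemma}\label{lem:step}
Let $\theta$ and $\tau$ be as in Lemma~\ref{lem:dom}. Let $(\pi_x)$ be positive probabilities on a finite set, and let $D_x\in\R^p$ be $\tau$-dominated when $x\sim\pi$. There are positive log-concave functions $w_x$ with $\sum_xw_x=1$ and $\E w_x(\theta)=\pi_x$ such that $\hat D_x=\E[\theta w_x(\theta)]/\pi_x$ satisfies
\[
\sum_x\pi_x|D_x-\hat D_x|^2\le5pe^{-c_0/\tau}.
\]
\end{lemma}
\begin{IEEEproof}
Fix $\eta>0$. For $u_x\in\R$ and $y_x\in\R^p$, define the smooth function
\[
J(u,y)=\E\ln\sum_x\pi_xe^{u_x+\ip{y_x}\theta}-\sum_x\pi_x\big(u_x+\ip{y_x}{D_x}\big)+\frac\eta2\sum_x\pi_x|y_x|^2 .
\]
It is unchanged when a constant is added to all $u_x$. By Jensen's inequality, its first term is at least $\max_xu_x+\ln\pi_{\min}$, so $J$ is coercive on $\{\sum_x\pi_xu_x=0\}$. Let $(u,y)$ be a global minimizer and set
\[
w_x(\theta)=\frac{\pi_xe^{u_x+\ip{y_x}\theta}}{\sum_{x'}\pi_{x'}e^{u_{x'}+\ip{y_{x'}}\theta}} .
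\]
These functions are log-concave. Stationarity gives $\E w_x(\theta)=\pi_x$ and $\hat D_x=D_x-\eta y_x$.

Apply domination and Lemma~\ref{lem:dom} to $\varphi(z)=\max_x(u_x+\ip{y_x}z-\eta|y_x|^2/4)$. Since $\ip{y_x}\Xi-\eta|y_x|^2/4\le|\Xi|^2/\eta$, we get
\[
\sum_x\pi_x\Big(u_x+\ip{y_x}{D_x}-\frac\eta4|y_x|^2\Big)\le\E\varphi(\theta+\Xi)\le\E\max_x\big(u_x+\ip{y_x}\theta\big)+\frac{\|\Xi\|^2}\eta .
\]
Hence $0=J(0,0)\ge J(u,y)\ge\ln\pi_{\min}-\|\Xi\|^2/\eta+\frac\eta4\sum_x\pi_x|y_x|^2$. That is,
$\sum_x\pi_x|\eta y_x|^2\le4\|\Xi\|^2+4\eta\ln(1/\pi_{\min})$. It remains to take $\eta$ small.
\end{IEEEproof}

The next lemma states that a sum of dominated increments cannot be compressed, unless their conditional covariances have large eigenvalues.

\begin{lemma}\label{lem:sum}
Let $0<\tau\le1/2$ and let $\cF_0\subset\dots\subset\cF_n$ be a filtration. Let $D_i\in\R^p$ be square-integrable, $\cF_i$-measurable, and $\tau$-dominated conditionally on $\cF_{i-1}$. Put $T=\sum_{i=1}^nD_i$, $\mC_i=\E[D_iD_i^{\mathsf T}\mid\cF_{i-1}]$, and $\kappa=10^{-3}/n$. For all square-integrable $V,W\in\R^p$ on the same probability space,
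\[
\|T\|^2\le C\Big[I(V;W)+\|T-V\|^2+\|T-W\|^2+\sum_{i=1}^n\E\tr(\mC_i-\kappa\mI)_++npe^{-c_0/\tau}\Big].
\]
\end{lemma}
\begin{IEEEproof}
We may assume that the $\cF_i$ are finite and that $\cF_0$ is trivial. Indeed, choose increasing finite $\sigma$-fields $\cF_i'\subset\cF_i$, with $\cF_0'$ trivial, such that $D_i'=\E[D_i\mid\cF_i']$ is arbitrarily close to $D_i$ in $L^2$. By Jensen's inequality, domination is inherited and the new conditional covariances are $\preceq\E[\mC_i\mid\cF_{i-1}']$. So the trace terms do not increase.

We construct $\cF_i$-measurable strongly log-concave distributions $\nu_i$, with means $a_i$ and covariances $\mA_i$, and decreasing $\cF_{i-1}$-measurable orthogonal projections $\Pi_i$. Start with $\nu_0=\cN(0,\mI)$ and $\Pi_0=\mI$. On an atom of $\cF_{i-1}$, let $\Pi_i$ project onto the span of the eigenvectors of $\Pi_{i-1}\mA_{i-1}\Pi_{i-1}$ with eigenvalue at least $1/2$. Let $x$ range over the atoms of $\cF_i$ inside this atom, with conditional probabilities $\pi_x$. Apply Lemma~\ref{lem:step}, in the range of $\Pi_i$, to $\Pi_i(\theta-a_{i-1})$ with $\theta\sim\nu_{i-1}$ and to the values of $\Pi_iD_i$. On the atom $x$, put
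\[
\nu_i(\dif\theta)=\pi_x^{-1}w_x\big(\Pi_i(\theta-a_{i-1})\big)\,\nu_{i-1}(\dif\theta).
\]
If $\Pi_i=0$, put $\nu_i=\nu_{i-1}$. Then $\nu_i$ is strongly log-concave and $\E[\nu_i\mid\cF_{i-1}]=\nu_{i-1}$. In particular, $(a_i)$ is a martingale and, by Jensen's inequality,
\begin{equation}\label{eq:subg}
\E e^{\ip y{a_n}}\le\E_{\nu_0}e^{\ip y\theta}=e^{|y|^2/2}.
\end{equation}
The martingale differences $\hat D_i=\Pi_i(a_i-a_{i-1})$ satisfy $\|\hat D_i-\Pi_iD_i\|^2\le5pe^{-c_0/\tau}$. Let $\hat T=\sum_i\hat D_i$ and $h=\|\hat T\|$. By orthogonality, $\E\ip{a_n}{\hat T}=\sum_i\|\hat D_i\|^2=h^2$.

Consider the potential
\[
\Phi_i=\tr[\Pi_i(\mI-\mA_i)]+\tfrac12\tr(\mI-\Pi_i),
\]
whose two terms are nonnegative. Replacing $\Pi_{i-1}$ by $\Pi_i$ does not increase it, because each discarded direction has variance below $1/2$. Replacing $\mA_{i-1}$ by $\mA_i$ then increases its mean by $\|\hat D_i\|^2$, by the law of total covariance. Since $\Phi_0=0$, we get $\E\Phi_n\le h^2$. Therefore,
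\begin{equation}\label{eq:pot}
\E\tr(\mI-\Pi_i)\le2h^2\quad(i\le n),\qquad
\|a_n\|^2=\E\tr(\mI-\mA_n)\le2\E\Phi_n\le2h^2 .
\end{equation}
Let $\Delta=\sum_i\E\tr(\mC_i-\kappa\mI)_++5npe^{-c_0/\tau}$. As $\tr[(\mI-\Pi_i)\mC_i]\le\kappa\tr(\mI-\Pi_i)+\tr(\mC_i-\kappa\mI)_+$, we have
\begin{equation}\label{eq:That}
\|T-\hat T\|^2=\sum_i\big(\|(\mI-\Pi_i)D_i\|^2+\|\Pi_iD_i-\hat D_i\|^2\big)\le h^2/500+\Delta .
\end{equation}
Let $\zeta=\|T-\hat T\|+\|T-V\|+\|T-W\|$ and $f(V)=\E[a_n\mid V]$. By~\eqref{eq:subg} and Jensen's inequality, $f$ is admissible in~\eqref{eq:DV}. By~\eqref{eq:pot},
\[
\E\ip{f(V)}W=\E\ip{a_n}{\hat T}+\E\ip{a_n}{V-\hat T}+\E\ip{f(V)}{W-V}\ge h^2-2\sqrt2\,h\zeta .
\]
Thus $I(V;W)\ge h^2-2\sqrt2\,h\zeta-(h+\zeta)^2/2\ge h^2/4-16\zeta^2$. With~\eqref{eq:That}, this yields
\[
h^2\le4I(V;W)+192\big(h^2/500+\Delta+\|T-V\|^2+\|T-W\|^2\big).
\]
We solve for $h^2$ and use $\|T\|^2\le3h^2+2\Delta$, which follows from~\eqref{eq:That}.
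\end{IEEEproof}

Let $\psi(\lambda)=\lambda(1-\ln\lambda)$ on $[0,1]$ and $\psi(\lambda)=1$ for $\lambda\ge1$. This function is concave and nondecreasing. For a $d\times d$ matrix $\Sigma\succeq0$, let $\Psi(\Sigma)=\tr\psi(\Sigma)$. The tangent to $\psi$ at $e^{-u}$ gives
\begin{equation}\label{eq:tangent}
0\le\Psi(\Sigma)\le u\tr\Sigma+de^{-u},\qquad u\ge0 .
\end{equation}

\begin{lemma}\label{lem:main}
There are an absolute integer $b\ge3000$ and an absolute constant $C_1\ge1$ with the following property. Let $r\ge1$ be an integer and $0<\tau\le1/8$. Let $X\in\R^d$ have finite covariance $\Sigma$, let $U$ be jointly distributed with $X$, and let $N$ be independent of $(X,U)$ with $\Cov(N)\preceq b^{-3r}\mI$. Put
\[
Y=X+N,\qquad Z=X+\sqrt\tau G,\qquad\Gamma=\Psi(\Sigma)-\E\Psi(\Cov(X\mid Y)).
\]
Then $\Gamma\ge0$ and
\[
\tr\Sigma\le C_1\Big[\frac{I(U;Y)+\Gamma}r+\mmse(X\mid U)+\big(\tr\Sigma-\mmse(X\mid Y,Z)\big)+de^{-c_0/(4\tau)}\Big].
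\]
\end{lemma}
\begin{IEEEproof}
We may assume that $\E X=0$ and $I(U;Y)<\infty$. Write $\Sigma_Y=\Cov(X\mid Y)$, $\hat X=\E[X\mid Y,Z]$, and $X^\perp=X-\E[X\mid U]$. Then $\|\hat X\|^2=\tr\Sigma-\mmse(X\mid Y,Z)$.

\emph{Step 1: Eigenspaces.} For $j\ge0$, let $\mP_j$ be the spectral projection of $\Sigma$ for the eigenvalues $\lambda$ with
\[
\lambda\le b^{-3r}\quad\text{and}\quad b^{-2r}<b^j\lambda\le b^{-r}.
\]
Each eigenvalue in $(0,b^{-3r}]$ occurs for exactly $r$ values of $j$. If $u$ is a unit eigenvector with $\lambda>b^{-3r}$, linear estimation from $\ip uY$ shows that $\E\ip u{\hat X}^2\ge\lambda^2/(\lambda+b^{-3r})\ge\lambda/2$. Hence
\begin{equation}\label{eq:blocks}
\sum_j\mP_j\preceq r\mI,\qquad\tr\Sigma\le\frac1r\sum_j\tr(\mP_j\Sigma)+2\|\hat X\|^2 .
\end{equation}

\emph{Step 2: Information budget.} Let $(X_i,U_i,G_i)$ be independent copies of $(X,U,G)$, independent of $N$. Let $Y_n=X_1+\dots+X_n+N$ and $F(n)=I(U^n;Y_n)$. Split $U^{bn}$ into $b$ groups of $n$ and apply the chain rule. Each group after the first contributes at most $F(n)$, as we see by revealing all pairs $(X_i,U_i)$ outside that group. So $F(bn)\le I(U^n;Y_{bn})+(b-1)F(n)$. Since $U^n\leftrightarrow Y_n\leftrightarrow Y_{bn}$ is a Markov chain, all $F(b^j)$ are finite and, for $n=b^j$,
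\[
I_j:=I(U^n;Y_n\mid Y_{bn})=F(n)-I(U^n;Y_{bn})\le bF(n)-F(bn).
\]
After division by $n$, the right-hand side telescopes, and
\begin{equation}\label{eq:budget}
\sum_{j\ge0}b^{-j}I_j\le b\,I(U;Y).
\end{equation}

\emph{Step 3: One eigenspace.} Fix $j$ with $\mP_j\ne0$. Write $n=b^j$, $\mP=\mP_j$, $p=\tr\mP$, $k=\tr(\mP\Sigma)$, and $\kappa_j=10^{-3}/n$. For $i\le n$, define
\[
\cF_i=\sigma(Y_{bn},X^i,G^i),\qquad\cH_i=\cF_{i-1}\vee\sigma(X_i+\sqrt\tau G_i),\qquad D_i=\mP(X_i-\E[X_i\mid\cH_i]).
\]
Then $D_i=\sqrt\tau\,\mP(\E[G_i\mid\cH_i]-G_i)$. For convex $\varphi$, it follows that
\[
\varphi(D_i)\le\tfrac12\E[\varphi(2\sqrt\tau\,\mP G_i)\mid\cH_i]+\tfrac12\varphi(-2\sqrt\tau\,\mP G_i).
\]
As $G_i$ is independent of $\cF_{i-1}$, the vector $D_i$ is $4\tau$-dominated in the range of $\mP$, conditionally on $\cF_{i-1}$. We apply Lemma~\ref{lem:sum} conditionally on $Y_{bn}$, with
\[
T=\sum_{i\le n}D_i,\qquad V=\mP\sum_{i\le n}\E[X_i\mid U_i],\qquad W=\mP Y_n,
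\]
and average over $Y_{bn}$. The information term is $I(V;W\mid Y_{bn})\le I_j$. To bound the other terms, let $S=\mP\sum_{i\le n}X_i$. Since $nk\ge pb^{-2r}$,
\begin{equation}\label{eq:S1}
\|S\|^2=nk,\qquad\|S-V\|^2=n\|\mP X^\perp\|^2,\qquad\|S-W\|^2\le pb^{-3r}\le nk/b .
\end{equation}
Next,
\[
S-T=\sum_{i\le n}\mP\big(\E[X_i\mid\cH_i]-\E[X_i\mid\cF_{i-1}]\big)+\sum_{i\le n}\mP\,\E[X_i\mid\cF_{i-1}].
\]
The terms of the first sum are orthogonal. The $\sigma$-field $\cH_i$ is contained in the one generated by $X_i+N$, $X_i+\sqrt\tau G_i$, and the independent variables $(X_l,G_l)_{l\ne i}$. So each of these terms has norm at most $\|\mP\hat X\|$. In the second sum, exchangeability allows us to replace $X_i$ by the average of $X_{n+1},\dots,X_{bn}$. So each term there has squared norm at most $k/((b-1)n)$. Hence
\begin{equation}\label{eq:S2}
\|S-T\|^2\le2n\|\mP\hat X\|^2+2nk/(b-1).
\end{equation}
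Similarly, $\cF_{i-1}$ is contained in the $\sigma$-field generated by $X_i+N$ and $(X_l,G_l)_{l\ne i}$. Therefore,
\[
\mC_i\preceq\mP\,\E[X_iX_i^{\mathsf T}\mid\cF_{i-1}]\,\mP=\mP\,\E\big[\E[X_iX_i^{\mathsf T}\mid X_i+N]\bigm|\cF_{i-1}\big]\,\mP .
\]
The inner conditional expectation is distributed as $\Sigma_Y+\E[X\mid Y]\E[X\mid Y]^{\mathsf T}$, and $\|\mP\,\E[X\mid Y]\|\le\|\mP\hat X\|$. Thus
\begin{equation}\label{eq:S3}
\E\tr(\mC_i-\kappa_j\mI)_+\le\Gamma_j+\|\mP\hat X\|^2,\qquad\Gamma_j:=\E\tr(\mP_j\Sigma_Y\mP_j-\kappa_j\mI)_+ .
\end{equation}
Inserting~\eqref{eq:S1}--\eqref{eq:S3} in Lemma~\ref{lem:sum}, using the triangle inequality, and dividing by $n$, we obtain
\begin{equation}\label{eq:oneblock}
\tr(\mP_j\Sigma)\le C'\Big[b^{-j}I_j+\Gamma_j+\|\mP_jX^\perp\|^2+\|\mP_j\hat X\|^2+e^{-c_0/(4\tau)}\tr\mP_j+\frac{\tr(\mP_j\Sigma)}{b-1}\Big].
\end{equation}
The absolute constant $C'$ does not depend on $b$. We now fix $b\ge\max\{3000,2C'+1\}$, so that the last term can be absorbed in the left-hand side.

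\emph{Step 4: Covariance budget.} We show that $\sum_j\Gamma_j\le\Gamma$. We work in the range of $\Sigma$, which almost surely contains that of $\Sigma_Y$. Let $(\lambda_l,u_l)$ and $(\alpha_m,y_m)$ be orthonormal eigensystems of $\Sigma$ and $\Sigma_Y$ there. Define
\[
\beta(\alpha,\lambda)=\psi(\lambda)+\psi'(\lambda)(\alpha-\lambda)-\psi(\alpha)=\int_\lambda^\alpha\big(\psi'(\lambda)-\psi'(t)\big)\dif t\ge0 .
\]
If $\lambda$ occurs in $\mP_j$, then $\psi'(\lambda)-\psi'(\kappa_j)=\ln(\kappa_j/\lambda)\ge\ln(10^{-3}b^r)\ge r$. In that case $\beta(\alpha,\lambda)\ge r(\alpha-\kappa_j)_+$. Each $\lambda$ occurs at most $r$ times, so
\begin{align*}
\sum_j\tr(\mP_j\Sigma_Y\mP_j-\kappa_j\mI)_+&\le\sum_j\tr[\mP_j(\Sigma_Y-\kappa_j\mI)_+]\le\sum_{l,m}\ip{u_l}{y_m}^2\beta(\alpha_m,\lambda_l)\\
&=\Psi(\Sigma)-\Psi(\Sigma_Y)+\tr[\psi'(\Sigma)(\Sigma_Y-\Sigma)].
\end{align*}
The last trace has nonpositive mean, because $\psi'\ge0$ and $\E\Sigma_Y\preceq\Sigma$. Hence $0\le\sum_j\Gamma_j\le\Gamma$. The lemma follows by summing~\eqref{eq:oneblock} over $j$ and using~\eqref{eq:blocks} and~\eqref{eq:budget}.
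\end{IEEEproof}

In the remaining proofs, we take $\mK=\mI$ after a linear change of variables.

\subsection{Proof of Theorem~\ref{th:CD}}\label{proof:CD}
\subsubsection{Part (a)}
With $b$ and $C_1$ from Lemma~\ref{lem:main}, set
\[
L=b^3\max\{\ell,s\},\qquad\tau=\frac{c_0}{8L},\qquad\eta=\frac1{4C_1},\qquad t_0=se^{-L}.
\]
Let $r\ge1$ be the largest integer with $b^{3r}\le L/s$, and let $R=L/r\ge1$. If $s\ge\ell$, then $R=b^3s\le b^3\Lambda$. If $s<\ell$, then $\ell/s<b^{3r}$, so $\ln(1+\ell/s)\le4r\ln b$ and again $R\le C\Lambda$. It therefore suffices to bound the Gaussian leakage by $CR\mu$. Since $de^{-\ell}\le\mu$ and $L\ge\max\{2\ell,s\}$, we have
\begin{equation}\label{eq:small}
t_0d\le\mu,\qquad L^2de^{-2L}\le\mu .
\end{equation}

Let $N_1,N_2,\dots$ be independent copies of $N$. In this proof, $Y_k=X+N_k$ denotes a repeated observation of the same $X$, and $Z_t=tX+B_t$. The quantity to be bounded is $I(X;Z_s)$. For $k\ge1$, define
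\begin{gather*}
m_k(t)=\mmse(X\mid Y^k,Z_t),\qquad h_k(t)=I(X;Y_{k+1}\mid Y^k,Z_t),\\
g_k(t)=\E\Psi\big(\eta\tau t\Cov(X\mid Y^k,Z_t)\big).
\end{gather*}
As $\|X-Y_1\|^2\le d$, the conditional laws of $X$ are almost surely square-integrable, and $m_k(t)\le d$. The observations are conditionally independent given $X$, so $0\le h_k(t)\le\mu$.

Fix $t\in[t_0,s]$ and let $\gamma=\sqrt{\eta\tau t}$, so that $\gamma^2\le s/L\le b^{-3r}$. Conditionally on $(Y^k,Z_t)$, apply Lemma~\ref{lem:main} to the vector $\gamma X$ and the noise $\gamma N_{k+1}$. Take $U=Z_{t/\eta}$ if $t\le\eta s$, and $U=X$ otherwise. The observation $\gamma X+\sqrt\tau G$ is equivalent to the increment $Z_{(1+\eta)t}-Z_t$. By the chain rule and sufficiency,
\[
I(U;Y_{k+1}\mid Y^k,Z_t)=h_k(t)-h_k(t/\eta)\ind{t\le\eta s}.
\]
Averaging over $(Y^k,Z_t)$ and dividing by $\gamma^2$, we get
\begin{multline}\label{eq:pointwise}
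m_k(t)\le C_1\Big[\frac{h_k(t)-h_k(t/\eta)\ind{t\le\eta s}+g_k(t)-g_{k+1}(t)}{\eta\tau r\,t}+\frac{de^{-2L}}{\eta\tau t}\\
+m_k(t/\eta)\ind{t\le\eta s}+m_k(t)-m_{k+1}((1+\eta)t)\Big].
\end{multline}
Let $J_k=\int_{t_0}^sm_k(t)\,\dif t$ and $\Theta_k=\int_{t_0}^sg_k(t)\,\dif t/t$. Both are finite, nonnegative, and nonincreasing in $k$; for $\Theta_k$, monotonicity is the statement $\Gamma\ge0$. Changes of variables give
\begin{align*}
\int_{t_0}^s\big(h_k(t)-h_k(t/\eta)\ind{t\le\eta s}\big)\frac{\dif t}t&\le\mu\ln(1/\eta),\\
\int_{t_0}^sm_k(t/\eta)\ind{t\le\eta s}\,\dif t&\le\eta J_k,\\
\int_{t_0}^sm_{k+1}((1+\eta)t)\,\dif t&\ge\frac{J_{k+1}-\eta t_0d}{1+\eta}\ge J_{k+1}-\eta J_k-\mu .
\end{align*}
We integrate~\eqref{eq:pointwise} over $[t_0,s]$, use~\eqref{eq:small}, and absorb the term $2C_1\eta J_k=J_k/2$. For an absolute constant $C_2$, this gives
\begin{equation}\label{eq:recursion}
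J_k\le C_2R\,\big(\mu+\Theta_k-\Theta_{k+1}+J_k-J_{k+1}\big).
\end{equation}
By~\eqref{eq:tangent} with $u=2L$, we have $\Theta_1\le2L\eta\tau J_1+Lde^{-2L}\le J_1+\mu$. Summing~\eqref{eq:recursion} over $k\le n$ yields $nJ_n\le C_2R((n+1)\mu+2J_1)$. For $n=\lceil4C_2R\rceil$, we conclude that
\[
J_n\le2C_2R\mu+J_1/2 .
\]
Finally, by~\eqref{eq:immse}, \eqref{eq:small}, and conditional independence of the observations,
\[
\frac{J_1}2\le I(X;Z_s\mid Y_1)\le I(X;Z_s)\le I(X;Y^n)+I(X;Z_s\mid Y^n)\le n\mu+\frac{\mu+J_n}2\le C_3R\mu+\frac{J_1}4,
\]
with $C_3$ absolute. Hence $J_1\le4C_3R\mu$, and $I(X;Z_s)\le2C_3R\mu$.

\subsubsection{Part (b)}
If $\ell\le10s$, then $\Lambda\le Cs$. Take $X\sim\cN(0,(2\mu/d)\mI)$ and $N\sim\cN(0,\mI)$. Then $I(X;X+N)\le\mu$, while the left-hand side of~\eqref{eq:main} equals $\frac d2\ln(1+2s\mu/d)\ge s\mu/2$.

If $\ell>10s$, set
\[
A^2=\frac{32\ell}s,\qquad q=\frac1{4A^2},\qquad p=\frac{\mu}{d\ln(1/q)} .
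\]
As $d/\mu=e^\ell-e$ and $\ell>10$, we have $e^{-2\ell}\le p\le e^{-\ell}$. Let all coordinates be independent. Let $X_i=A$ with probability $p$ and $X_i=0$ otherwise. Before centering, let $N_i=Ak$ with probability $(1-q)q^k$, $k\ge0$. Then $\Var N_i=A^2q/(1-q)^2\le1$ and
\[
I(X_i;X_i+N_i)\le p\KL(P_{A+N_i}\|P_{N_i})=p\ln(1/q)=\mu/d .
\]
Adding independent noise makes the covariance exactly $\mI$ without increasing the leakage. Under Gaussian noise of variance $1/s$, thresholding at $A/2$ recovers $X_i$ with error probability at most $e^{-sA^2/8}=e^{-4\ell}\le p^2$. With $H_{\rm b}$ the binary entropy, Fano's inequality shows that the Gaussian leakage is at least
\[
d\big(H_{\rm b}(p)-H_{\rm b}(p^2)\big)\ge\frac{dp\ell}2=\frac{\mu\ell}{2\ln(128\ell/s)}\ge c\Lambda\mu .
\]

\subsection{Proof of Theorem~\ref{th:CI}}\label{proof:CI}
\subsubsection{Part (a)}
Let $X$ and $\tilde N$ be independent with $\Cov(\tilde N)\preceq\sigma^2\mI$, and let $s\ge1$. Apply Theorem~\ref{th:CD}(a) with $I(X;X+\tilde N)+de^{-s}$ in place of $\mu$. The corresponding $\ell$ is at most $2s$, so $\Lambda\le2s$. Hence
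\begin{equation}\label{eq:linear}
I(X;X+\sigma G/\sqrt s)\le Cs\big(I(X;X+\tilde N)+de^{-s}\big).
\end{equation}
This inequality is linear, so it can be averaged over side information.

Fix a distribution on $\cX$ and let $a=\lfloor\sqrt{v\ell}\rfloor\ge\sqrt{v\ell}/2$. Let $X_1,\dots,X_a$ be independent samples from it. Their average $\bar X$ lies in $\cX$. Let $U_i=X_i+N_i$, where $N,N_1,\dots,N_a$ are independent copies of the noise. Define
\[
\tilde N=aN+\sum_{i=2}^a\big(X_i-\E[X_i\mid U_i]\big).
\]
Each term of the sum equals $\E[N_i\mid U_i]-N_i$ and has covariance $\preceq\mI$. So $\Cov(\tilde N)\preceq2a^2\mI$. Moreover, $\tilde N$ is independent of $(X_1,U_1)$, and $X_1+\tilde N$ is a function of $(\bar X+N,U_2,\dots,U_a)$. Thus
\[
I(X_1;X_1+\tilde N\mid U_1)\le I(X_1;\bar X+N\mid U^a)\le\frac1aI(X^a;\bar X+N\mid U^a)\le\frac\mu a .
\]
The second step uses symmetry and the conditional independence of the $X_i$ given $U^a$. The third uses CI-LMIP. Now apply~\eqref{eq:linear} conditionally on $U_1$, with $\sigma^2=2a^2$ and $s=2\ell$. Since $\sigma^2/s\le v$,
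\[
I(X_1;X_1+\sqrt vG)\le I(X_1;U_1)+I(X_1;X_1+\sqrt vG\mid U_1)\le\mu+C\ell\Big(\frac\mu a+de^{-2\ell}\Big)\le C\mu\sqrt{\ell/v}.
\]

\subsubsection{Part (b)}
The Laplace density is proportional to $e^{-\sum_i|z_i|}$. So $\KL(P_{x+N}\|P_N)\le\mu$ for all $x\in\cX$, which implies $\mu$-CI-LMIP.

A Gaussian noise of power at most $2vd$ has at least $d/2$ coordinates of variance at most $4v$. Let $m=\lfloor d/\mu\rfloor\ge8$ and $k=\lfloor\mu/(8\sqrt{v\ell})\rfloor\ge1$. Since $km\le d/8$, we can form $k$ disjoint groups of $m$ such coordinates. Independently in each group, set one uniformly chosen coordinate of $X$ to $A=\mu/k\ge8\sqrt{v\ell}$. Set all other coordinates to zero. Then $X\in\cX$. In each group, thresholding at $A/2$ finds the chosen coordinate, except with probability at most $2me^{-A^2/(32v)}\le2me^{-2\ell}\le1/4$. The choices are independent, and $\ln m\ge\ell/2$. By Fano's inequality, the leakage is at least $k(\frac34\ln m-\ln2)\ge c\mu\sqrt{\ell/v}$.

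\subsection{Proof of Theorem~\ref{th:LDP}}\label{proof:LDP}
Consider two points of $\cX$ at distance $\Delta>0$, and let $u$ be the unit vector along the segment between them. Take $X$ uniform on this segment. Given $X+N$, the differential entropy of $\ip uX$ is at most $\frac12\ln(2\pi e)$. So $\mu\ge\ln\Delta-\frac12\ln(2\pi e)$, and $\cX$ has diameter at most $5e^\mu$.

\subsubsection{The case $\mu<1$}
Let a uniform sign $V$ select one of the two points, and let $W=t(V\Delta/2+\ip uN)$. By~\eqref{eq:DV}, $\mu\ge t\Delta/2-t^2(1+\Delta^2/4)/2$ for all $t$. Hence $\mu\ge\Delta^2/(8+2\Delta^2)$. Since $\Delta\le14$, we get $\Delta^2\le400\mu$. The noise $N'=G$ then satisfies $200\mu$-concentrated LDP.

\subsubsection{The case $\mu\ge1$}
Let $\mu'=C\mu\sqrt{\ell/v}\ge\mu$ be the bound in Theorem~\ref{th:CI}(a). Set $m=\lceil e^{2\mu'+2}\rceil$ and $D^2=8v\ln(2m)$. Suppose that $\cX$ contains $m$ points at pairwise distances above $D$. Under the noise $\sqrt vG$, nearest-point decoding errs with probability at most $me^{-D^2/(8v)}=1/2$. Fano's inequality then gives a leakage of at least $\frac12\ln m-\ln2>\mu'$, a contradiction. So there is a set $\mathcal Z\subset\cX$ of fewer than $m$ points such that every $x\in\cX$ can be written as $x=z+y$ with $z\in\mathcal Z$ and $|y|\le D$.

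Let $Q$ be the law of the difference of two independent uniform points of $\mathcal Z$. Let $q=1/(1+25e^{2\mu})$, and let $\xi$ have the compound geometric law $P_\xi=\sum_{k\ge0}(1-q)q^kQ^{*k}$. Then $\E\xi=0$ and $\Cov(\xi)\preceq\frac q{1-q}25e^{2\mu}\mI=\mI$. For $z,z'\in\mathcal Z$, we have $P_\xi\ge q\,Q*P_\xi\ge(q/m^2)P_{\xi+z-z'}$ as measures. That is,
\[
P_{z+\xi}\le(m^2/q)\,P_{z'+\xi}.
\]
Let $N'=\xi+\sqrt vG$, so that $\Cov(N')\preceq(v+1)\mI$. The output $x+N'$ is a function of the independent pair $(z+\xi,\,y+\sqrt vG)$. By data processing and additivity of the R\'enyi divergence, for all $x,x'\in\cX$ and $\alpha>1$,
\[
D_\alpha(P_{x+N'}\|P_{x'+N'})\le\ln\frac{m^2}q+\frac{\alpha(2D)^2}{2v}\le C\alpha\mu' .
\]

\end{document}
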